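# Zero-sum Polymatrix Markov Games Beyond Switching Control: A Trichotomy for Transition Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalogiannis and Panageas (2023) showed that in zero-sum polymatrix Markov games with one controller per state, Markov coarse-correlated equilibria collapse to Nash equilibria. They asked whether efficient algorithms exist when control is shared. For finite-horizon games, we classify every finite rule by which several players can jointly determine the next state. Collapse holds in all games built on a rule exactly when the rule is additive. Efficient computation reaches one step further. If the rule is additive except for a single scalar chosen by one player, an $\epsilon$-Nash equilibrium can be computed in time polynomial in the input and $\log(1/\epsilon)$. For every other rule, the problem with $\epsilon$ given in binary is PPAD-hard, already at horizon two. For deterministic rules on bits, the three cases are decision-tree depth at most one, exactly two, and at least three. The hardness requires high precision, since every fixed rule admits a fully polynomial approximation scheme. If a transition may be a lottery over many applications of a rule, then every non-additive rule is PPAD-hard at inverse-polynomial precision.

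## 1 Introduction

Zero-sum polymatrix games are among the few multi-player games whose Nash equilibria (NE) can be found by linear programming (Cai et al., 2016). Kalogiannis and Panageas (2023) extended the class to Markov games under *switching control*, where one player per state determines the transition. They proved *equilibrium collapse*: the marginals of a Markov coarse-correlated equilibrium (CCE) form an NE. They also gave a two-controller example in which collapse fails, and asked whether efficient algorithms survive without switching control.

The two extremes of this question are understood. Collapse and efficient computation extend to transitions that are sums of single-player terms (Park et al., 2023). On the other hand, two unrestricted controllers can name an entry of a bimatrix game, which a third player pays out at the next step. That case is therefore PPAD-hard (Chen et al., 2009). Most natural ways of sharing control lie between these extremes, which leads to our question:

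> *For exactly which ways of sharing control can Nash equilibria of zero-sum polymatrix Markov games be computed efficiently?* $\quad(\star)$

**Our results.** A *rule* takes one label from each of several players and returns a random outcome, which determines the next state. A rule has a *selector* if it has the form

$$\text{additive}\;+\;(\text{a scalar chosen by one player})\times(\text{additive in the other players}).$$

We answer $(\star)$ for finite-horizon games with the accuracy $\epsilon$ given in binary (Theorem 3.1).

| Rule | Examples | Collapse | Computing an $\epsilon$-NE |
|---|---|---|---|
| additive | one controller; a random controller | always | polynomial in the input and $\log(1/\epsilon)$ |
| selector, not additive | AND of two bits; choosing one of two delegates | can fail | polynomial in the input and $\log(1/\epsilon)$ |
| no selector | AND, XOR or majority of three bits; equality of two ternary labels | can fail | PPAD-hard |

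The main result is the last row. It holds for each rule without a selector, used just once, in a game of horizon two. The counterexample of Kalogiannis and Panageas belongs to the middle row, so the failure of collapse does not mark the end of tractability.

We also study inverse-polynomial precision. A fully polynomial approximation scheme exists when all but one of the controllers at each state have a bounded total number of labels (Proposition 3.7). If a transition may be a lottery over many applications of a rule, then no non-additive rule admits such a scheme unless PPAD is solvable in polynomial time (Theorem 3.8).

**Technical overview.** Zero-sum polymatrix rewards contribute a skew-symmetric form to the Jacobian of a stage game, so its symmetric part comes entirely from the transition. With a selector, freezing one number removes this part, and bisection finds the right number.

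Without a selector, we show that suitable continuation values make the symmetric part positive definite on a plane. We use this plane to close the two feedback wires of a two-dimensional fixed-point circuit. The rest of the circuit needs a concave quadratic term, which zero-sum polymatrix rewards cannot express directly. We simulate that term to exponential accuracy with polynomially many linear constraints, enforced by one additional player.

### 1.1 Importance of shared control

Committees change a state by majority, agreements need unanimous consent, and managers delegate decisions. Each participant then contributes very little information to the transition, often one bit, however many actions they have. The bimatrix reduction says nothing about these cases, because it needs a transition table as large as the hard instance. In our main lower bound the table has constant size.

### 1.2 Related work

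The closest work is that of Park et al. (2023). For three or more players, they show that additive transitions are necessary for stage games to stay polymatrix under all continuation values, and they prove collapse in the resulting class. Their characterization does not address complexity outside that class. Ma (2026) studies policy dynamics inside it. We claim no credit for the bimatrix observation above, which we believe also appears in later work of Kalogiannis and Panageas.

Known hardness results for *stationary* equilibria (Daskalakis et al., 2023; Park et al., 2023; Farina et al., 2026) hold with one controller per state. They concern the infinite horizon, and do not carry over to the finite-horizon problem.

Our methods draw on bimatrix games of low rank. The grid search follows Kannan and Theobald (2010), and the bisection follows the rank-one algorithm of Adsul et al. (2021). Mehta (2014) proved hardness for rank three through two-dimensional circuits, and we start from her circuit theorem. Compact polyhedral approximations of quadratics go back to Ben-Tal and Nemirovski (2001). We use the sawtooth version of Yarotsky (2017) and Beach et al. (2022).

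## 2 Preliminaries

**Notation.** We write $\Delta(L)$ for the distributions on a finite set $L$, and $\operatorname{sym}(M)=(M+M^\top)/2$. A function on a product of finite sets is *additive* if it is a sum of real functions of one coordinate each. All input data are rational, and $\epsilon\le 1/2$.

### 2.1 Markov games

A game $\Gamma$ has $n$ players with finite action sets $\mathcal A_k$, a finite state set, a horizon $H$ and an initial state $s_1$. Its rewards are $r_{k,h}(s,a)\in[-1,1]$ and its transitions are $\mathbb P_h(\cdot\mid s,a)$. The data are listed for every step, and $|\Gamma|$ is the encoding length.

**Policies and equilibria.** A Markov joint policy $\sigma$ assigns a distribution over joint actions to every pair $(h,s)$. Let $V_k^\sigma$ be the expected total reward of player $k$ from $s_1$. Let $V_k^{\dagger,\sigma_{-k}}$ be the best value that $k$ can obtain by deviating independently.

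**Definition 2.1.** A Markov joint policy $\sigma$ is an *$\epsilon$-CCE* if $V_k^{\dagger,\sigma_{-k}}-V_k^\sigma\le\epsilon$ for all $k$. It is an *$\epsilon$-NE* if it is also a product distribution at every $(h,s)$.

### 2.2 Our setting

We keep the reward assumption of Kalogiannis and Panageas.

**Assumption 1 (Zero-sum polymatrix rewards).** The rewards are given in the form $r_{k,h}(s,a)=\sum_{j\ne k}r_{kj,h}(s,a_k,a_j)$, and $\sum_k r_{k,h}(s,a)=0$ for all $h,s,a$.

**Definition 2.2 (Rules).** A *rule* with $c$ positions is a map $K:L_1\times\dots\times L_c\to\Delta(O)$, where the label sets $L_i$ and the outcome set $O$ are finite. A transition is an *application* of $K$ if it works as follows:

1. The positions are filled by $c$ distinct players, called the controllers.
2. Each controller's action is sent to a label by a fixed map.
3. An outcome $o$ is drawn from $K$, and the next state is drawn from a distribution that depends only on $o$.

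For a set $\mathcal K$ of rules, let $\mathcal G(\mathcal K)$ consist of the games satisfying Assumption 1 in which every transition either depends on at most one player or is an application of a rule in $\mathcal K$. The tables of the rules used are part of the input.

**Definition 2.3 (Selectors).** A rule is *additive* if every function $K(o\mid\cdot)$ is additive. Position $i$ is a *selector* if there is a function $\varphi:L_i\to\mathbb R$ such that, for every outcome $o$,

$$K(o\mid \ell)=K^0_o(\ell)+\varphi(\ell_i)\,K^1_o(\ell_{-i})\qquad\text{with } K^0_o,\ K^1_o \text{ additive}. \tag{1}$$

**Remark 1.** Additive rules have a selector, with $\varphi=0$. So does any rule in which one player sets the bias of a coin that chooses between two additive rules. Every rule with a selector becomes additive once the selector's label is fixed.

## 3 Main results

**Theorem 3.1 (Trichotomy).** *Let $\mathcal K$ be any set of rules.*

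1. *If every rule in $\mathcal K$ is additive, then in every game of $\mathcal G(\mathcal K)$ the marginals of an $\epsilon$-CCE form an $n\epsilon$-NE. Otherwise, some game in $\mathcal G(\mathcal K)$ has an exact CCE whose marginals are not an NE.*
2. *If every rule in $\mathcal K$ has a selector, then an $\epsilon$-NE of $\Gamma\in\mathcal G(\mathcal K)$ can be computed in time $\operatorname{poly}(|\Gamma|,\log(1/\epsilon))$.*
3. *If some $K\in\mathcal K$ with $c$ positions has no selector, then computing an $\epsilon$-NE in $\mathcal G(\mathcal K)$, with $\epsilon$ in binary, is PPAD-hard. This holds with $H=2$, with $c+1$ players, with every edge game zero-sum, and with $K$ applied only at the initial state.*

The next three subsections prove the three parts.

### 3.1 Warm-up: collapse characterizes additive rules

**Lemma 3.2.** *Fix a non-additive rule $K$. Consider a game with actions $a_k\in\{\pm1\}$ and payoffs $b_ka_k+\sum_{j\sim k}d_{kj}a_ka_j$, with coefficients in $[-3,3]$. Suppose its graph has $m$ edges and all degrees lie between one and three.*

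*One can efficiently build a game of horizon two that satisfies Assumption 1 and whose first transition is a uniform lottery over $m$ applications of $K$. All added players have one action. Each original player's expected reward is $\kappa^*/m$ times the payoff above, plus a term independent of that player's action. The constant $\kappa^*>0$ depends only on $K$.*

**Proof.** A function is additive exactly when all its mixed second differences vanish. We can therefore choose an outcome $o$, two positions with two labels each, and fixed labels elsewhere, such that

$$K(o\mid\cdot)=\kappa_0+\kappa_1a+\kappa_2a'+\kappa aa',\qquad a,a'\in\{\pm1\},\quad \kappa\neq0 .$$

Add one-action players to fill the other positions, and one more to pay all rewards.

At the first step, draw a uniform edge $\{k,j\}$ and apply $K$ with $k$ and $j$ in the two chosen positions. On outcome $o$, move to a state that pays $d_{kj}/\kappa$ to $k$ and $d_{jk}/\kappa$ to $j$. On any other outcome, move to a state that pays nothing. This produces the product terms, multiplied by $1/m$.

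A first-step reward proportional to $a_k$, of size $O(1/m)$, sets the linear term of player $k$ to $b_ka_k/m$. Every reward, including the payer's, is bounded by a constant depending only on $K$. Scaling by a constant $\kappa^*$ completes the construction. ∎

**Proof of Theorem 3.1, part 1.** The positive direction is the argument of Kalogiannis and Panageas and of Park et al. Let $\pi$ be the product of the marginals of an $\epsilon$-CCE $\sigma$. With additive transitions, the decision process faced by a deviator depends only on the individual marginals of the others. Hence $V_k^{\dagger,\sigma_{-k}}=V_k^{\dagger,\pi_{-k}}$. Values sum to zero under both policies, so

$$\sum_k\big(V_k^{\dagger,\pi_{-k}}-V_k^\pi\big)=\sum_k\big(V_k^{\dagger,\sigma_{-k}}-V_k^\sigma\big)\le n\epsilon .$$

Every term on the left is nonnegative, so $\pi$ is an $n\epsilon$-NE.

For the converse, apply Lemma 3.2 to a single edge on which both players receive $a_1a_2$. Playing $(1,1)$ with probability $3/4$ and $(-1,-1)$ otherwise gives both the maximum payoff, so it is a CCE. Its marginals give payoff $1/4$, while deviating to action $1$ gives $1/2$. ∎

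### 3.2 Efficient computation with a selector

Fix $(h,s)$ and continuation values $w_k(s')$. The *stage game* gives player $k$ the payoff

$$r_{k,h}(s,a)+\sum_{s'}\mathbb P_h(s'\mid s,a)\,w_k(s').$$

For $x\in\mathcal X=\prod_k\Delta(\mathcal A_k)$, let the block $F_k(x)$ list the payoffs of $k$'s actions against $x_{-k}$. The sum of the players' best deviation gains is

$$\operatorname{gap}(x)=\max_{x'\in\mathcal X}\langle F(x),x'-x\rangle .$$

Adding the same number to all entries of a block does not change the gap.

The rewards contribute a linear term $Rx$ to $F(x)$, and $\langle x,Rx\rangle=0$ on $\mathcal X$ by Assumption 1. Following Cai et al. (2016), whenever $F(x)=Ax+b$ with $\langle x,Ax\rangle=0$ on $\mathcal X$, we have

$$\operatorname{gap}(x)=\sum_k\max_{a\in\mathcal A_k}(Ax+b)_{k,a}-\langle b,x\rangle . \tag{2}$$

This function is convex, and a linear program minimizes it.

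**Lemma 3.3 (Rounded backward induction).** *Let $\delta=\epsilon/(3H)$. To compute an $\epsilon$-NE, it suffices to find a profile of gap at most $\delta$ in one stage game for each $(h,s)$. The continuation values of these games are multiples of $\delta$ in $[-2H,2H]$.*

The proof is in Appendix A.1.

**Proof of Theorem 3.1, part 2.** The decomposition (1) can be found from the table in polynomial time (Appendix A.1). After an affine change of $\varphi$, we may assume that it takes values in $[0,1]$. Let player $i$ occupy the selector position, regard $\varphi$ as a vector indexed by $\mathcal A_i$, and put $\lambda(x)=\langle\varphi,x_i\rangle$.

By (1), the expected continuation value of player $k$ has the form

$$\sum_j\langle p_{kj},x_j\rangle+\lambda(x)\sum_{j\ne i}\langle q_{kj},x_j\rangle .$$

Define $b_k=p_{kk}$ for all $k$, and

$$\begin{aligned}
(Ax)_i&=(Rx)_i+\varphi\sum_{j\neq i}\langle q_{ij},x_j\rangle, & e_i&=0,\\
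(Ax)_k&=(Rx)_k-\lambda(x)\,q_{ik}, & e_k&=q_{kk}+q_{ik}\qquad(k\ne i).
\end{aligned}$$

Up to constants within blocks, $F(x)=Ax+b+\lambda(x)e$. The two terms added to $R$ cancel in $\langle x,Ax\rangle$, which therefore vanishes on $\mathcal X$.

For $t\in[0,1]$, let $\operatorname{gap}_t$ be the gap of the polymatrix game with payoff vector $Ax+b+te$. By (2) and Nash's theorem, $\operatorname{gap}_t$ is convex and a linear program finds a point $x^t$ where it is zero. Moreover,

$$|\operatorname{gap}_t(x)-\operatorname{gap}_{t'}(x)|\le\|e\|_1|t-t'|,\qquad \operatorname{gap}(x)=\operatorname{gap}_{\lambda(x)}(x).$$

Maintain an interval $[t_0,t_1]$ with $\lambda(x^{t_0})\ge t_0$ and $\lambda(x^{t_1})\le t_1$, starting from $[0,1]$. The midpoint can always replace one endpoint. Stop when $\|e\|_1(t_1-t_0)\le\delta$.

Some convex combination $x$ of $x^{t_0}$ and $x^{t_1}$ satisfies $\lambda(x)\in[t_0,t_1]$. Indeed, take $x^{t_0}$ if $\lambda(x^{t_0})\le t_1$, and otherwise take the combination with $\lambda(x)=t_1$. For $t=\lambda(x)$, convexity gives

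$$\operatorname{gap}(x)=\operatorname{gap}_t(x)\le\max\{\operatorname{gap}_t(x^{t_0}),\operatorname{gap}_t(x^{t_1})\}\le\delta .$$

Both the number of linear programs and their sizes are polynomial in $|\Gamma|$ and $\log(1/\epsilon)$. Lemma 3.3 finishes the proof. ∎

### 3.3 Hardness for every rule without a selector

Fix a rule $K$. Let $U$ be the linear span of the functions $K(o\mid\cdot)$, extended multilinearly to $\prod_i\mathbb R^{L_i}$. Up to scale, these are the continuation payoffs that a controller can be given. Put

$$\Xi=\prod_i\Delta(L_i),\qquad T_i=\Big\{v\in\mathbb R^{L_i}:\sum_\ell v_\ell=0\Big\},\qquad T=\prod_iT_i .$$

For $f_1,\dots,f_c\in U$ and $\xi\in\Xi$, define a quadratic form on $T$ by

$$q(v)=\sum_i\sum_{j\ne i}f_i(v_i,v_j,\xi_{-ij}).$$

**Lemma 3.4 (Two positive directions).** *If $K$ has no selector, then $q$ is positive definite on a plane in $T$, for some $f_1,\dots,f_c\in U$ and some $\xi\in\Xi$ of full support. All these data can be taken rational.*

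**Proof.** Positive definiteness is an open condition, so real data suffice. Join positions $i$ and $j$ if the polynomial $(f,\xi,v)\mapsto f(v_i,v_j,\xi_{-ij})$ is not identically zero on $U\times\Xi\times T$.

A product of nonzero polynomials is nonzero. Hence one choice of $f$, $v$ and fully supported $\xi$ makes $\mu_{ij}=f(v_i,v_j,\xi_{-ij})$ nonzero on every edge. Taking $f_i=w_if$ gives

$$q(t_1v_1,\dots,t_cv_c)=\sum_{i<j}(w_i+w_j)\mu_{ij}t_it_j .$$

In the first two cases below, all unmentioned $t_i$ are zero.

*Case 1: the graph has a triangle, say on $1,2,3$.* Choose $w_1,w_2,w_3$ so that $(w_i+w_j)\mu_{ij}=-1$ for all three pairs. On the plane $t_1+t_2+t_3=0$, the form equals $(t_1^2+t_2^2+t_3^2)/2$.

*Case 2: there is no triangle, but there are two disjoint edges.* Their four endpoints induce a bipartite graph. Number them so that $12$ and $34$ are edges while $13$ and $24$ are not. With $(w_1,w_2,w_3,w_4)=(1,0,0,-1)$, the form is $\mu_{12}t_1t_2-\mu_{34}t_3t_4$. It is positive definite on the plane $t_2=\mu_{12}t_1$, $t_4=-\mu_{34}t_3$.

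*Case 3: neither occurs.* Then all edges contain a common position, say $1$. Fix a vertex $\xi^\circ$ of $\Xi$ and expand any $f\in U$ multilinearly around it. Every term involving two non-adjacent positions vanishes, so

$$f(\xi^\circ+v)=f(\xi^\circ)+\sum_i f(v_i,\xi^\circ_{-i})+\sum_{j>1}\langle\beta_j^fv_j,\,v_1\rangle . \tag{3}$$

Here $\beta_j^f$ is a linear map from $T_j$ to the dual space $T_1^*$, and it depends linearly on $f$.

Let $\mathcal B$ be the linear space of maps $\beta(v_2,\dots,v_c)=\sum_{j>1}\beta_j^{f_j}v_j$, where the $f_j$ range independently over $U$. With $f_1=0$, we have $q(v)=\langle\beta(v_2,\dots,v_c),v_1\rangle$.

Suppose that some $\beta\in\mathcal B$ has rank at least two. Choose $y,y'$ with independent images, and $z,z'\in T_1$ dual to those images. Then $q(tz+t'z',\,ty+t'y')=t^2+t'^2$, as required.

It remains to exclude the case that every map in $\mathcal B$ has rank at most one. Two rank-one maps with different images and different kernels have a sum of rank two. So if two nonzero maps in $\mathcal B$ have different images, they share a kernel. Any third nonzero map differs in image from one of them, and so has that kernel too. Thus the nonzero maps have a common image or a common kernel.

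- If all images lie in the span of one functional $\varphi$, the last sum in (3) is $\varphi(v_1)$ times an additive function of the other positions. So position $1$ is a selector. This includes the case $\mathcal B=\{0\}$.
- Otherwise there is a common kernel. For each neighbor $j$ of position $1$, the space $\mathcal B$ contains a nonzero map depending only on $v_j$. Hence there is exactly one neighbor $j$. Let $\varphi(v_j)=0$ define the common kernel. The last sum in (3) is $\varphi(v_j)$ times a linear function of $v_1$. So position $j$ is a selector.

Both alternatives contradict the hypothesis. ∎

The reduction uses two further lemmas, proved in Appendices A.2 and A.3.

**Lemma 3.5.** *The following problem is PPAD-hard. The input is $(M,b,\epsilon_0)$ in binary, with $0<\epsilon_0\le 1$, where $u^\top Mu<0$ for every nonzero $u\in\mathbb R^N$ with $u_1=u_2=0$. The task is to find $u\in[0,1]^N$ such that*

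$$\langle Mu+b,\,v-u\rangle\le\epsilon_0\qquad\text{for all }v\in[0,1]^N. \tag{4}$$

**Lemma 3.6.** *Given a positive definite quadratic form $Q$ on $\mathbb R^N$ and $\delta>0$ in binary, one can construct in polynomial time an affine function $\widehat Q$ and linear inequalities defining a polytope $Y\subseteq[0,1]^{N+m}$ such that:*

- *$\widehat Q(u,y)\ge Q(u)$ for all $(u,y)\in Y$;*
- *every $u\in[0,1]^N$ has a $y$ with $(u,y)\in Y$ and $\widehat Q(u,y)\le Q(u)+\delta$.*

**Proof of Theorem 3.1, part 3.** We reduce from Lemma 3.5.

*Step 1: constants of the rule.* Take $f_1,\dots,f_c$ and $\xi^*$ from Lemma 3.4, and let the rational linear map $W:\mathbb R^2\to T$ parametrize the plane. Let the block $g_i(\xi)$ have entries $f_i(\ell,\xi_{-i})$ for $\ell\in L_i$, and set

$$\hat g(\lambda)=W^\top\big(g(\xi^*+W\lambda)-g(\xi^*)\big).$$

This polynomial map vanishes at $0$. Its Jacobian $J$ at $0$ satisfies $\lambda^\top J\lambda=q(W\lambda)$, so $\operatorname{sym}(J)\succ0$. There is a constant $C$ such that $\|\hat g(\lambda)-J\lambda\|_2\le C\|\lambda\|_2^2$ whenever $\|\lambda\|_2\le1$. All these objects depend only on $K$.

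*Step 2: splitting the matrix.* Let $Eu=(u_1,u_2)$. Choose $\theta>0$ such that

$$D=\operatorname{sym}(\theta E^\top JE-M)\succ0 .$$

This is possible because the block of $D$ on coordinates $3,\dots,N$ is positive definite by hypothesis. Its Schur complement is $\theta\operatorname{sym}(J)$ minus a $2\times2$ matrix of polynomial bit length that does not depend on $\theta$. So a $\theta$ of polynomial bit length suffices. We obtain

$$M=A+\theta E^\top JE-D,\qquad A^\top=-A. \tag{5}$$

Put

$$Q(u)=\tfrac12u^\top Du,\qquad \bar Q=1+\sum_{i,j}|D_{ij}|,\qquad \tau=\frac{\epsilon_0}{2\bar Q},\qquad \delta=\frac{\tau\epsilon_0}{6}.$$

Take $Y$ and $\widehat Q$ from Lemma 3.6. Choose $\rho\in(0,1/2]$ of polynomial bit length such that $3\theta C\rho\le\delta$ and $\xi^*+\rho W[0,1]^2\subseteq\Xi$. Define

$$Z=\{z=(\xi,u,y,u'):\ (u,y)\in Y,\ \ u'=u,\ \ \xi=\xi^*+\rho WEu\}.$$

Describe $Z$ by a list of inequalities $\langle\alpha,z\rangle\le\beta$ that includes $0\le0$. Let $\operatorname{viol}(z)\ge0$ be the largest value of $\langle\alpha,z\rangle-\beta$ over the list.

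*Step 3: the game.* We first use $c+3$ players.

- Controller $i$ has action set $L_i$ and mixed strategy $\xi_i$.
- The *solver* picks $(u,y)$ in the simplex with vertices $0$ and $(N+m)e_j$, where the $e_j$ are the unit vectors. This simplex contains $[0,1]^{N+m}$.
- The *mirror* picks $u'$ in the corresponding simplex in $\mathbb R^N$.
- The *inspector* picks an inequality from the list.

The solver and the mirror have one action per vertex, and their points are the means of their mixed strategies. All rewards are transfers between two players:

1. The mirror pays the solver $\tfrac12u^\top Au'$.
2. The inspector pays the solver $\langle b,u\rangle-\widehat Q(u,y)$.
3. Controller $i$ pays the inspector $\theta\rho^{-2}\langle g_i(\xi^*),\xi_i\rangle$.
4. If the inspector picks $\langle\alpha,z\rangle\le\beta$, each other player $k$ pays the inspector $\Lambda\langle\alpha_k,z_k\rangle$, where $z_k$ is $k$'s part of $z$. The inspector pays $\Lambda\beta$ to the solver. We fix $\Lambda$ in Step 4.
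5. The rule $K$ is applied, and the next state is its outcome $o$. There the inspector pays controller $i$ the amount $\theta\rho^{-2}f_{i,o}$, where $f_i=\sum_of_{i,o}K(o\mid\cdot)$.

Items 1–4 are paid at the first step and item 5 at the second. Each transfer depends only on the state and the actions of the two players involved. So every edge game is zero-sum and Assumption 1 holds.

Apart from item 4, the gradients of the non-inspectors' payoffs in their own variables form the vector

$$\Phi(z)=\Big(\theta\rho^{-2}\big(g(\xi)-g(\xi^*)\big),\ \ \tfrac12Au'+b-\nabla_u\widehat Q,\ \ -\nabla_y\widehat Q,\ \ \tfrac12Au\Big).$$

*Step 4: the inspector enforces $Z$.* Consider an $\epsilon$-NE. Let $z$ be its first-step point, and let $(\bar\alpha,\bar\beta)$ be the inspector's average inequality. Fix $\tilde z\in Z$. Summing the deviations of the other $c+2$ players to their parts of $\tilde z$ gives

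$$\langle\Phi(z)-\Lambda\bar\alpha,\ \tilde z-z\rangle\le(c+2)\epsilon .$$

The inspector's equilibrium condition is $\Lambda(\langle\bar\alpha,z\rangle-\bar\beta)\ge\Lambda\operatorname{viol}(z)-\epsilon$. Since $\langle\bar\alpha,\tilde z\rangle\le\bar\beta$, we get

$$\langle\Phi(z),\tilde z-z\rangle+\Lambda\operatorname{viol}(z)\le(c+3)\epsilon. \tag{6}$$

Let $B\ge1$ bound both $|\langle\Phi(z),\tilde z-z\rangle|$ and the $\ell_\infty$-Lipschitz constant of $z\mapsto\langle\Phi(z),\tilde z-z\rangle$, over all $z,\tilde z$ in the product of the strategy sets. By Hoffman's (1952) bound, every $z$ is within $\ell_\infty$-distance $C_Z\operatorname{viol}(z)$ of $Z$. Values of $B$ and $C_Z$ of polynomial bit length can be computed, the latter by standard determinant bounds (Schrijver, 1986, Chapter 10). Neither depends on $\Lambda$. Set

$$\Lambda=\frac{2C_ZB(B+1)}{\delta},\qquad\epsilon=\frac{\delta}{2(c+3)} .$$

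Then (6) gives $\operatorname{viol}(z)\le(B+1)/\Lambda$ and $\langle\Phi(z),\tilde z-z\rangle\le\delta/2$. Use linear programming to find a point $\hat z\in Z$ nearest to $z$ in $\ell_\infty$. It satisfies

$$\langle\Phi(\hat z),\tilde z-\hat z\rangle\le\delta\qquad\text{for all }\tilde z\in Z. \tag{7}$$

*Step 5: decoding.* Let $(u,y)$ be the solver's part of $\hat z$. For any $\tilde u\in[0,1]^N$, choose $\tilde y$ as in Lemma 3.6, and let $\tilde z$ be the corresponding point of $Z$. Then (7) reads

$$\frac{\theta}{\rho}\big\langle\hat g(\rho Eu),E(\tilde u-u)\big\rangle+\langle Au+b,\tilde u-u\rangle-\widehat Q(\tilde u,\tilde y)+\widehat Q(u,y)\le\delta .$$

Replacing $\hat g(\rho Eu)$ by $\rho JEu$ changes the first term by at most $3\theta C\rho\le\delta$. By (5) and Lemma 3.6,

$$\langle(M+D)u+b,\ \tilde u-u\rangle-Q(\tilde u)+Q(u)\le3\delta .$$

Since $Q(\tilde u)-Q(u)=\langle Du,\tilde u-u\rangle+Q(\tilde u-u)$, this becomes

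$$\langle Mu+b,\tilde u-u\rangle\le3\delta+Q(\tilde u-u).$$

For $v\in[0,1]^N$, take $\tilde u=u+\tau(v-u)$ and divide by $\tau$. The result is

$$\langle Mu+b,v-u\rangle\le3\delta/\tau+\tau\bar Q=\epsilon_0,$$

so $u$ solves (4).

*Step 6: normalization.* Divide all rewards and $\epsilon$ by a number of polynomial bit length, so that the rewards lie in $[-1,1]$.

A rule without a selector has $c\ge2$. Merge the solver with controller $1$ and the mirror with controller $2$. A merged player chooses a pair of actions and receives the sum of the two rewards. Neither role affects the payoff of the role it is merged with. Hence the marginals of an $\epsilon$-NE of the merged game form an $\epsilon$-NE of the game above. This leaves $c+1$ players. ∎

### 3.4 Inverse-polynomial precision

The high precision in Theorem 3.1 cannot be avoided for a fixed rule.

**Proposition 3.7.** *Suppose that in every rule used by $\Gamma$, the positions other than the first have at most $d$ labels in total. Then an $\epsilon$-NE can be computed in time $\operatorname{poly}(|\Gamma|,\log(1/\epsilon))\cdot(dH/\epsilon)^{O(d)}$.*

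The proof is in Appendix A.4. Additive transitions are closed under lotteries, and the next theorem shows that no other rule stays tractable under this operation.

**Theorem 3.8 (Lotteries).** *Fix a rule $K$, and allow each transition to be an explicitly listed lottery over applications of $K$. If $K$ is additive, an $\epsilon$-NE can be computed in time $\operatorname{poly}(|\Gamma|,\log(1/\epsilon))$. Otherwise, the problem is PPAD-hard for $H=2$ and $\epsilon=\Theta(1/n)$.*

**Proof.** For additive $K$, the algorithm of Section 3.2 applies with $\varphi=0$.

For some constant $\epsilon_1>0$, it is PPAD-hard to find an $\epsilon_1$-NE of a two-action polymatrix game of degree at most three with payoffs in $[0,1]$ (Rubinstein, 2018; Deligkas et al., 2022). Remove isolated players, and drop the payoff terms that do not depend on a player's own action. If $K$ is not additive, Lemma 3.2 applies. A $(\kappa^*\epsilon_1/m)$-NE of the resulting Markov game gives an $\epsilon_1$-NE of the original game, and $m=\Theta(n)$. ∎

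### 3.5 Concrete rules and the infinite horizon

**Corollary 3.9 (Rules on bits).** *Let $K:\{0,1\}^c\to O$ be deterministic. It is additive exactly when its decision-tree depth is at most one. It has a selector exactly when its depth is at most two. Thus the hardness in Theorem 3.1 applies to every such rule of depth at least three.*

**Proof.** An additive function that depends on two positions takes at least three values. So if $K$ is additive, each outcome indicator depends on at most one position. Two nonconstant indicators cannot depend on different positions, since both outcomes would then occur at a common profile. Hence $K$ depends on at most one position, and the converse is immediate.

If position $i$ is a selector, both restrictions $K|_{\ell_i=0}$ and $K|_{\ell_i=1}$ are additive, so the depth is at most two. Conversely, if both restrictions are additive, then $K=K|_{\ell_i=0}+\ell_i(K|_{\ell_i=1}-K|_{\ell_i=0})$ has the form (1). ∎

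**Corollary 3.10 (Counting labels).** *Fix label counts $m_1\ge\dots\ge m_c\ge2$. All rules with these counts have a selector exactly when $c=1$, or $c=2$ and $m_2=2$.*

**Proof.** A one-position rule is additive. If $c=2$ and $m_2=2$, the last identity shows that position $2$ is a selector.

The AND of three bits has no selector by Corollary 3.9. Equality of two ternary labels induces a bilinear form of rank two on $T_1\times T_2$, whereas (1) allows rank at most one. Every remaining list of counts admits a rule that restricts to one of these two, and restriction preserves having a selector. ∎

**Remark 2 (Discounted games).** With discount factor $\gamma$, the steps after $H=\lceil\ln(4/(\epsilon(1-\gamma)))/(1-\gamma)\rceil$ contribute at most $\epsilon/4$ in absolute value to any value. An $\epsilon/2$-NE of the truncated game, continued arbitrarily, is therefore a nonstationary $\epsilon$-NE from $s_1$. With selectors, it can be computed in time polynomial in the input, $1/(1-\gamma)$ and $\log(1/\epsilon)$. The hardness results hold for every fixed rational $\gamma\in(0,1)$: append an absorbing state with zero reward, and divide the second-step rewards by $\gamma$ before normalizing.

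## 4 Conclusion and open problems

For finite-horizon zero-sum polymatrix games, collapse extends exactly to additive rules. Unless PPAD is solvable in polynomial time, efficient high-precision computation extends exactly to rules with a selector.

**Open problems.**

- Must the exponent of $1/\epsilon$ in Proposition 3.7 grow linearly with $d$?
- Do simple decentralized dynamics find equilibria in games with selectors?
- Our hard instances in Theorem 3.1 have a triangle in the reward graph. Which rules are tractable when that graph is a tree?

## A Missing statements and proofs

### A.1 Statements for Section 3.2

**Proof of Lemma 3.3.** Set $w_{k,H+1}=0$. For $h=H,\dots,1$, let $\pi_h(s)$ have gap at most $\delta$ in the stage game with continuation values $w_{\cdot,h+1}$. Let $w_{k,h}(s)$ be the resulting payoff of player $k$, rounded to a nearest multiple of $\delta$. Then $|w_{k,h}(s)|\le H(1+\delta)\le2H$.

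Write $V_{k,h}(s)$ for values from step $h$ and state $s$. Backward induction gives

$$V_{k,h}^{\dagger,\pi_{-k}}(s)\le w_{k,h}(s)+2\delta(H-h+1),\qquad V_{k,h}^{\pi}(s)\ge w_{k,h}(s)-\delta(H-h+1).$$

So no deviation gains more than $3H\delta=\epsilon$. Only the rounded values pass between steps, so bit lengths do not accumulate. ∎

**Finding the decomposition (1).** For given $i$ and $\varphi$, equation (1) is a linear system in the summands of $K^0_o$ and $K^1_o$. First try $\varphi=0$.

If this fails and $i$ is a selector, then some $K^1_o$ is nonconstant. So for some profiles $\ell_{-i},\ell'_{-i}$, the function

$$\ell_i\mapsto K(o\mid\ell_i,\ell_{-i})-K(o\mid\ell_i,\ell'_{-i})$$

is a nonzero multiple of $\varphi$ plus a constant, and it can replace $\varphi$ in (1). The number of choices of $(i,o,\ell_{-i},\ell'_{-i})$ is polynomial in the size of the table, so we try them all.

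### A.2 Proof of Lemma 3.5

**Theorem A.1 (Mehta, 2014; Etessami and Yannakakis, 2010).** *Let $G:[0,1]^2\to[0,1]^2$ be given by a circuit with rational constants and gates for addition, maximum, and multiplication by a rational constant. Given $\eta>0$ in binary, it is PPAD-hard to find $\lambda\in[0,1]^2$ with $\|G(\lambda)-\lambda\|_\infty\le\eta$.*

Mehta proves hardness for exact fixed points. Etessami and Yannakakis show that, for such circuits, an exact fixed point can be recovered efficiently when $\eta$ is exponentially small.

Write $[t]=\min\{1,\max\{0,t\}\}$. On inputs in $[0,1]^2$, all gate values are bounded in absolute value by a number $R$ of polynomial bit length. For such values,

$$\max\{a,a'\}=a+2R\,[(a'-a)/(2R)].$$

We can therefore rewrite the circuit as

$$u_i=[\alpha_i(u_1,\dots,u_{i-1})],\qquad i=3,\dots,N,$$

with inputs $u_1,u_2$, outputs $u_{N-1},u_N$, and affine functions $\alpha_i$ of polynomial bit length. Close the loop by setting $\alpha_1(u)=u_{N-1}$ and $\alpha_2(u)=u_N$.

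Let $C\ge1$ bound the absolute values of the linear coefficients $a_{ij}$ of the $\alpha_i$, and put $\omega=1/(2NC)$. Define

$$(Mu+b)_i=\omega^{2i}\big(\alpha_i(u)-u_i\big).$$

If $u_1=u_2=0$ and $z_i=\omega^iu_i$, then

$$u^\top Mu=-\|z\|_2^2+\sum_{3\le j<i}a_{ij}\omega^{i-j}z_iz_j\le-(1-C\omega N)\|z\|_2^2=-\tfrac12\|z\|_2^2 .$$

So $M$ satisfies the hypothesis of the lemma.

Now let $u$ satisfy (4). Apply (4) with $v$ equal to $u$ except that $v_i=[\alpha_i(u)]$. For $u_i\in[0,1]$ we have $(t-u_i)([t]-u_i)\ge([t]-u_i)^2$, and hence

$$|u_i-[\alpha_i(u)]|\le\nu:=\sqrt{\epsilon_0}\,\omega^{-N}\qquad\text{for all }i.$$

Let $d_i$ be the distance from $u_i$ to the exact value of gate $i$ on input $(u_1,u_2)$. Then $d_1=d_2=0$ and $d_i\le\nu+C\sum_{j<i}d_j$, so $d_i\le\nu(1+C)^N$. It follows that

$$\|G(u_1,u_2)-(u_1,u_2)\|_\infty\le2\nu(1+C)^N .$$

This is at most $\eta$ for an $\epsilon_0$ of polynomial bit length. ∎

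### A.3 Proof of Lemma 3.6

We first treat $z^2$ for $z\in[0,1]$. Put $y_0=z$ and impose the linear constraints

$$0\le y_j\le\min\{2y_{j-1},\,2-2y_{j-1}\},\qquad j=1,\dots,p.$$

Let $\psi(t)=t(1-t)$. When $y_j$ equals its upper bound, $4\psi(y_{j-1})=y_j+\psi(y_j)$. The function $t+\psi(t)$ is nondecreasing on $[0,1]$, so every feasible point satisfies $4\psi(y_{j-1})\ge y_j+\psi(y_j)$. Iterating this inequality gives

$$z-\sum_{j=1}^p4^{-j}y_j\ \ge\ z^2+4^{-p}\psi(y_p),$$

with equality when every upper bound is attained. The left side is thus always at least $z^2$, and it is at most $z^2+4^{-p}$ for one feasible choice.

For general $Q$, Gaussian elimination writes $Q$ as a positive rational combination of squares of rational linear forms. After rescaling and shifting these forms, we get

$$Q(u)=\text{affine}(u)+\sum_i d_i\,z_i(u)^2,$$

where $d_i>0$ and each affine function $z_i$ maps $[0,1]^N$ into $[0,1]$. Apply the construction to each $z_i$, with $p$ large enough that $4^{-p}\sum_id_i\le\delta$. ∎

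### A.4 Proof of Proposition 3.7

By Lemma 3.3, it suffices to solve one stage game to gap $\delta=\epsilon/(3H)$. Let $x_1$ be the first controller's strategy, and let $\zeta(x)$ list the label distributions of the other controllers.

Up to constants within blocks, $F(x)=Rx+g(x_1,\zeta(x))$, where only the blocks of the $c\le d+1$ controllers are nonzero in $g$. The first block depends only on $\zeta$. The other blocks consist of copies of at most $d$ numbers in $[-2H,2H]$, one per label, each linear in $x_1$ for fixed $\zeta$. Also,

$$\|g(x_1,\zeta)-g(x_1,\zeta')\|_\infty\le2H\|\zeta-\zeta'\|_1 .$$

Let $\tau=\delta/(12cH)$. Enumerate $\zeta^\circ$ over a rational $\tau$-net in $\ell_1$. For each $\zeta^\circ$, enumerate vectors $g^\circ$ of the same form as $g$, whose first block is the one determined by $\zeta^\circ$ and whose other numbers lie on a $\tau$-grid. There are $(dH/\epsilon)^{O(d)}$ pairs.

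Let $\operatorname{gap}^\circ$ be the gap of $Rx+g^\circ$. For each pair, minimize

$$\operatorname{gap}^\circ(x)+p(x),\qquad p(x)=2c\,\|g(x_1,\zeta^\circ)-g^\circ\|_\infty+4cH\,\|\zeta(x)-\zeta^\circ\|_1,$$

over $\mathcal X$. By (2), this is a linear program.

We have $|\operatorname{gap}(x)-\operatorname{gap}^\circ(x)|\le p(x)$, so the objective is an upper bound on the true gap. At an exact equilibrium of the stage game, some pair has $p(x)\le6cH\tau$, and the objective there is at most $2p(x)\le\delta$. The best solution over all pairs therefore has gap at most $\delta$. ∎
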